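# SEMISMOOTHNESS AND APPROXIMATE STARSHAPEDNESS: CONVERSE RESULTS AND EXCEPTIONAL SETS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A continuous function on a Banach space is shown to be semismooth at a point exactly when it is directionally approximately straight there. For a lower semicontinuous function on a separable Banach space, semismoothness, directional approximate starshapedness and strict Hadamard differentiability are shown to coincide on the domain outside a $\sigma$-porous set. In $\mathbb R^n$, the smallest $\sigma$-ideal containing all the exceptional sets is determined: it is generated by the sets that carry a continuous field of unit Fréchet normals.

**Key words:** *approximate starshapedness, Lipschitz hypersurface, semismoothness, strict differentiability, subconvexity, subdifferential*

**Mathematics Subject Classification:** *49J52, 26B05, 26B25, 46G05*

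## 1 Introduction

Semismoothness, introduced by Mifflin [10], is the standard hypothesis of nonsmooth Newton methods ([14]). Ngai and Penot [12] extended it to lower semicontinuous functions on Banach spaces. They proved that a radially continuous function which is semismooth at a point is directionally approximately starshaped there ([12, Thm 6.4]). Their converse ([12, Thm 6.8]), in the line of Spingarn's work [16], requires the function to be continuous, directionally stable, directionally Lipschitzian and Clarke regular, with a nonempty subdifferential. The purpose of this paper is to determine what remains of the converse without these assumptions.

Our first answer holds at every point. For a continuous function on any Banach space, semismoothness is equivalent to directional approximate straightness, the two-sided form of approximate starshapedness. Theorem 3.3 proves this, together with a version for lower semicontinuous functions which contains [12, Thm 6.4].

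The main result, Theorem 6.1, concerns the one-sided properties. For any lower semicontinuous function on a separable Banach space, the five properties (a)–(e) compared in [12, Thm 6.8] are equivalent to one another, and to strict differentiability, at all points of the domain outside a $\sigma$-porous set. If the function is locally Lipschitzian, or the space is finite dimensional, countably many Lipschitz hypersurfaces cover that set. In $\mathbb R^n$ we identify the $\sigma$-ideal generated by the exceptional sets. Examples show that separability cannot be dropped, and that in infinite dimensions Lipschitz hypersurfaces do not suffice for continuous functions.

Approximate starshapedness has been used in the calculus of differences of functions ([1, 13]), and the stronger notion of approximate convexity has a subdifferential characterization ([4]). Lassonde [8, 9] linked radial derivatives with subdifferentials and studied an upper form of semismoothness. The results closest to Theorem 6.1 concern singular sets. Zajíček [18] showed that a Clarke regular locally Lipschitzian function on a separable Banach space is strictly differentiable outside countably many Lipschitz hypersurfaces; finer results for semiconvex functions are in [5]. Nekvinda and Zajíček [11] obtained the same covering for the points where a Lipschitzian map is directionally but not Gâteaux differentiable. Gfrerer and Outrata [6], following Norkin, proved that a map which is semismooth throughout an open subset of $\mathbb R^n$ is strictly differentiable almost everywhere. Here the only global assumption is lower semicontinuity. Moreover, approximate starshapedness without semismoothness can occur at points where the function is differentiable and not Clarke regular, and the statements just quoted do not cover such points.

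## 2 Preliminaries

Let $X\ne\{0\}$ be a Banach space, with closed unit ball $B_X$, unit sphere $S_X$ and open balls $B(x,r)$. The space $\mathbb R^n$ carries its Euclidean norm, and $d_A$ is the distance function to a set $A$. We write $\mathcal S(X)$ for the set of lower semicontinuous functions $f:X\to\mathbb R\cup\{+\infty\}$. For $u\in S_X$ we use the open set
$$D(x,u,\delta):=\{x+sv:\ s\in(0,\delta),\ v\in B(u,\delta)\}.$$
In this notation we always take $0<\delta\le1/2$, so that $1/2\le\|v\|\le2$.

For $x\in\operatorname{dom}f$, the lower Hadamard derivative and the Clarke–Rockafellar derivative are
$$f^!(x,u):=\liminf_{(t,v)\to(0_+,u)}\frac{f(x+tv)-f(x)}t,$$
$$f^\uparrow(x,u):=\sup_{r>0}\ \limsup_{\substack{(t,y)\to(0_+,x)\\ f(y)\to f(x)}}\ \inf_{v\in B(u,r)}\frac{f(y+tv)-f(y)}t .$$
The sets of continuous linear minorants of these functions of $u$ are $\partial^!f(x)\subset\partial^\uparrow f(x)$. Both are empty when $x\notin\operatorname{dom}f$.

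We call a subdifferential $\partial$ *admissible* if, for every $f\in\mathcal S(X)$, one has $\partial f\subset\partial^\uparrow f$ and the following mean value property of Clarke–Ledyaev type ([3]) holds. This property is called multi-valuability in [12].

**(M)** Let $Y$ be a nonempty bounded closed convex set and let $\bar x\in\operatorname{dom}f\setminus Y$. Put $[\bar x,Y]:=\operatorname{co}(\{\bar x\}\cup Y)$ and suppose that $f$ is bounded below on $[\bar x,Y]+\gamma B_X$ for some $\gamma>0$. Then, for every real $r\le\sup_{s>0}\inf f(Y+sB_X)$ and every $\varepsilon>0$, there are $z\in[\bar x,Y]+\varepsilon B_X$ and $z^*\in\partial f(z)$ such that
$$r-f(\bar x)<\langle z^*,y-\bar x\rangle+\varepsilon\|y-\bar x\|\qquad\forall y\in Y.$$

The subdifferential $\partial^\uparrow$ is admissible on every Banach space. So are the Fréchet and limiting subdifferentials on Asplund spaces, and $\partial^!$ on separable spaces (see [7, 19] and [12, Thm 2.2]). **Throughout, $\partial$ is admissible.** Taking singletons for $Y$ in (M) shows that, if $\partial f$ is bounded on an open ball which meets $\operatorname{dom}f$, then $f$ is finite and Lipschitzian on that ball.

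We use the following facts from [2, Sections 2.1, 2.2]. On an open set where $f$ is $L$-Lipschitzian, $f^\uparrow$ is upper semicontinuous and
$$f^\uparrow(x,u)=\limsup_{(t,y)\to(0_+,x)}t^{-1}(f(y+tu)-f(y)).$$
The set $\partial^\uparrow f(x)$ is a nonempty weak\* compact convex subset of $LB_{X^*}$ with support function $f^\uparrow(x,\cdot)$, and $\partial^\uparrow f$ has a closed graph.

We say that $f$ is *strictly differentiable* at $x$ (in the Hadamard sense) if it is Lipschitzian near $x$ and there is $x^*\in X^*$ such that the last quotient converges to $\langle x^*,u\rangle$ for every $u$. A function which is Lipschitzian near $x$ has this property if and only if $\partial^\uparrow f(x)$ is a singleton.

The next notions are those of [12].

**Definition 2.1.** Let $f\in\mathcal S(X)$ and $x\in\operatorname{dom}f$.

(a) $f$ is *$\partial$-semismooth* at $x$ if, for each $u\in S_X$, there is $\lambda\in\mathbb R$ such that for every $\varepsilon>0$ some $\delta$ satisfies
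$$|\langle y^*,v\rangle-\lambda|\le\varepsilon\qquad\forall s\in(0,\delta),\ v\in B(u,\delta),\ y^*\in\partial f(x+sv).\tag{2.1}$$

(b) $f$ is *directionally approximately starshaped* at $x$ if, for all $u\in S_X$ and $\varepsilon>0$, there is $\delta$ such that every $y\in D(x,u,\delta)$ satisfies
$$f((1-t)x+ty)\le(1-t)f(x)+tf(y)+\varepsilon t(1-t)\|y-x\|\qquad\forall t\in(0,1).\tag{2.2}$$
It is *directionally approximately straight* at $x$ if one can require in addition that
$$(1-t)f(x)+tf(y)\le f((1-t)x+ty)+\varepsilon t(1-t)\|y-x\|\qquad\forall t\in(0,1).\tag{2.3}$$

(c) $f$ is *directionally $\partial$-subconvex* at $x$ if $\partial f(x)\neq\varnothing$ and, for all $u\in S_X$ and $\varepsilon>0$, there is $\delta$ such that
$$\langle y^*-x^*,y-x\rangle\ge-\varepsilon\|y-x\|\qquad\forall y\in D(x,u,\delta),\ y^*\in\partial f(y),\ x^*\in\partial f(x).$$

Interlacing sequences shows that (a) agrees with the sequential definition [12, Def. 3.4]. In $\mathbb R^n$, compactness of the sphere allows one to replace $D(x,u,\delta)$ in (b) by a ball centered at $x$, and we then omit the word "directionally".

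We need three classes of small sets. A *Lipschitz hypersurface* is a set $\{h+g(h)u:h\in H\}$, where $H$ is a closed linear hyperplane, $u\in S_X\setminus H$ and $g:H\to\mathbb R$ is Lipschitzian. A set is *sparse* if countably many Lipschitz hypersurfaces cover it.

A set $A$ is *porous* if, for each $x\in A$, there is $\eta>0$ such that every sufficiently small ball $B(x,\rho)$ contains a point $z$ with $d_A(z)\ge\eta\rho$. A countable union of porous sets is *$\sigma$-porous*. Sparse sets are $\sigma$-porous, and $\sigma$-porous sets are meager.

**Definition 2.2.** A set $A\subset\mathbb R^n$ *has a continuous normal* if there is a continuous map $\nu:A\to S_{\mathbb R^n}$ such that
$$\limsup_{y\to x,\ y\in A\setminus\{x\}}\frac{\langle\nu(x),y-x\rangle}{\|y-x\|}\le0$$
at every nonisolated point $x$ of $A$. We denote by $\mathcal N$ the family of countable unions of such sets.

The family $\mathcal N$ is a *$\sigma$-ideal*: it is stable under taking subsets and countable unions.

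## 3 Semismoothness

We first turn radial estimates for subgradients into estimates for the function, with no loss in the constant or in the region. Applying (M) with a small ball as $Y$ is an idea from [12, Lemma 3.1]. A related asymptotic formula is [8, Thm 3].

**Lemma 3.1.** *Let $f\in\mathcal S(X)$, $x\in X$, $u\in S_X$, $\delta\in(0,1/2]$, $r\in\mathbb R$ and $\sigma\in\{-1,1\}$. The following assertions are equivalent:*

(a) *$\sigma\langle y^*,v\rangle\le r$ for all $s\in(0,\delta)$, $v\in B(u,\delta)$ and $y^*\in\partial f(x+sv)$;*

(b) *$f(x+s'v)\le f(x+sv)+r|s'-s|$ for all $v\in B(u,\delta)$ and all $s,s'\in(0,\delta)$ with $\sigma(s'-s)>0$.*

*Proof.* (a)⇒(b) By subdividing the interval, we may assume that $|s'-s|\le m/2$, where $m:=\min(s,s')$. Put $\bar x:=x+sv$ and $\bar y:=x+s'v$. If the inequality fails, then $f(\bar x)$ is finite and $f(\bar y)>f(\bar x)+r'|s'-s|$ for some $r'>r$. By lower semicontinuity and compactness of $[\bar x,\bar y]$, we can choose $\gamma>0$ so small that

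- $f\ge f(\bar x)+r'|s'-s|$ on $\bar y+2\gamma B_X$;
- $f$ is bounded below on $[\bar x,\bar y]+2\gamma B_X$;
- $\bar x\notin Y:=\bar y+\gamma B_X$ and $v+(2\gamma/m)B_X\subset B(u,\delta)$.

Let $0<\varepsilon<\min(\gamma,(r'-r)/2)$. Property (M) yields a point $z=x+tv+2\gamma h$, with $t$ between $s$ and $s'$ and $h\in B_X$, and some $z^*\in\partial f(z)$ such that
$$r'|s'-s|<\langle z^*,y-\bar x\rangle+\varepsilon\|y-\bar x\|\qquad\forall y\in Y.$$
Set $w:=v+2\gamma h/t$. Then $w\in B(u,\delta)$ and $z=x+tw$. Since $|s'-s|\le t/2$, the point $y:=\bar x+(s'-s)w$ belongs to $Y$. Substituting it gives
$$r'<\sigma\langle z^*,w\rangle+\varepsilon\|w\|\le r+2\varepsilon,$$
a contradiction.

(b)⇒(a) Let $y=x+sv\in\operatorname{dom}f$. For $y'$ near $y$, the vector $v':=(y'-x)/s$ lies in $B(u,\delta)$. Thus $f(y'+\tau\sigma v')\le f(y')+r\tau$ whenever $0<\tau<\min(s,\delta-s)$. Since $v'\to v$ as $y'\to y$, we obtain $f^\uparrow(y,\sigma v)\le r$. The inclusion $\partial f\subset\partial^\uparrow f$ gives (a). □

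Assertion (b) does not involve $\partial$. This gives the following consequence, to be compared with [12, Prop. 3.6], which treats Asplund spaces.

**Corollary 3.2.** *On any Banach space, $\partial$-semismoothness of $f\in\mathcal S(X)$ at a point is the same property for all admissible $\partial$.*

From now on we simply say *semismooth*. We shall use the following weak form of radial continuity at $x$.

**(R)** $\liminf_{s\to0_+}f(x+sv)=f(x)$ for each $v$ such that $x+sv\in\operatorname{dom}f$ for all small $s>0$.

**Theorem 3.3.** *For $f\in\mathcal S(X)$ and $x\in\operatorname{dom}f$, the following assertions are equivalent:*

(a) *$f$ is semismooth at $x$ and satisfies* (R);

(b) *for each $u\in S_X$ there is $\lambda\in\mathbb R$ such that, for every $\varepsilon>0$, there is $\delta$ for which each function*
$$\varphi_v(s):=f(x+sv)-f(x)-\lambda s,\qquad v\in B(u,\delta),$$
*is either identically $+\infty$ on $(0,\delta)$, or finite and $\varepsilon$-Lipschitzian on $[0,\delta)$;*

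(c) *$f$ is directionally approximately straight at $x$ and, for each $u\in S_X$, there is $\lambda\in\mathbb R$ such that*
$$\frac{f(x+sv)-f(x)}s\to\lambda\quad\text{as }(s,v)\to(0_+,u)\text{ with }x+sv\in\operatorname{dom}f.\tag{3.1}$$

*When they hold, the same numbers $\lambda$ serve in* (2.1), (b) *and* (3.1).

*Suppose moreover that $x$ has a closed neighborhood $U$ such that $F:=U\cap\operatorname{dom}f$ is closed and $f|_F$ is continuous. Then $f$ is semismooth at $x$ if and only if it is directionally approximately straight at $x$.*

Condition (3.1) is void when some $D(x,u,\delta)$ misses $\operatorname{dom}f$.

*Proof.* Apply Lemma 3.1 with $(\sigma,r)=(1,\varepsilon+\lambda)$ and with $(\sigma,r)=(-1,\varepsilon-\lambda)$. It shows that (2.1) is equivalent to
$$\varphi_v(s')\le\varphi_v(s)+\varepsilon|s'-s|\qquad\forall s,s'\in(0,\delta),\ v\in B(u,\delta).$$
This says that, on $(0,\delta)$, each $\varphi_v$ is identically $+\infty$ or is $\varepsilon$-Lipschitzian. In the second case, (R) gives $\varphi_v(0_+)=0=\varphi_v(0)$. Since (b) clearly implies (R), assertions (a) and (b) are equivalent.

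When $\varphi_v$ is finite, we have, for $s\in(0,\delta)$ and $t\in(0,1)$,
$$f(x+tsv)-(1-t)f(x)-tf(x+sv)=(1-t)\varphi_v(ts)-t\big(\varphi_v(s)-\varphi_v(ts)\big).\tag{3.2}$$

(b)⇒(c) If $\varphi_v$ is finite, then $|\varphi_v(s)|\le\varepsilon s$, which gives (3.1). Moreover, the absolute value of (3.2) is at most $2\varepsilon t(1-t)s\le4\varepsilon t(1-t)\|sv\|$. If $\varphi_v$ is infinite, both sides of (2.2) and (2.3) equal $+\infty$.

(c)⇒(b) Choose $\delta$ so that (2.2) and (2.3) hold on $D(x,u,\delta)$ and so that $|\varphi_v(s)|\le\varepsilon s$ whenever $s\in(0,\delta)$, $v\in B(u,\delta)$ and $\varphi_v(s)$ is finite. By (2.2) and (2.3), $\varphi_v$ is finite everywhere or nowhere on $(0,\delta)$. In the first case, (3.2) gives
$$t|\varphi_v(s)-\varphi_v(ts)|\le\varepsilon t(1-t)s+2\varepsilon t(1-t)s.$$
Hence $\varphi_v$ is $3\varepsilon$-Lipschitzian on $[0,\delta)$.

Under the last assumption (R) holds, so it remains to derive (3.1) from straightness. Let $q(s,v)$ be the quotient in (3.1). Given $\varepsilon$, take $\delta$ as in Definition 2.1(b), with $D(x,u,\delta)\subset U$, and put $s_0:=\delta/2$. If $s<s_0$, $v\in B(u,\delta)$ and $x+sv\in\operatorname{dom}f$, then
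$$x+s_0v\in F,\qquad|q(s,v)-q(s_0,v)|\le2\varepsilon.$$
If $x+s_0u\notin F$, there is no such $v$ near $u$, and (3.1) is void. Otherwise, continuity on $F$ gives $|q(s,v)-q(s_0,u)|\le3\varepsilon$ for all such $(s,v)$ with $v$ near $u$. The Cauchy criterion yields (3.1). □

The implication (a)⇒(c) uses (M) but not the inclusion $\partial f\subset\partial^\uparrow f$, so it contains [12, Thm 6.4]. It also removes the directional Lipschitz assumption from [12, Cor. 6.7].

**Example 3.4.** Neither (R) nor (3.1) can be omitted in general. The function equal to $|y|$ on $\mathbb R\setminus\{0\}$ and to $-1$ at $0$ ([12, Example 3.3]) is semismooth but not approximately starshaped at $0$. On $\mathbb R^2$, let $f=0$ on a closed half-line issuing from $0$, and let $f(y)=\|y\|$ elsewhere. This function is lower semicontinuous and positively homogeneous, so it satisfies (R) and is approximately straight at $0$. It fails (3.1), so it is not semismooth at $0$.

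## 4 One-Sided Conditions and Lipschitz Behavior

The following weakening of subconvexity is convenient.

**Definition 4.1.** A function $f\in\mathcal S(X)$ is *weakly subconvex* at $x\in\operatorname{dom}f$ if there is $a\in X^*$ such that, for all $u\in S_X$ and $\varepsilon>0$, some $\delta$ satisfies
$$\langle y^*,v\rangle\ge\langle a,u\rangle-\varepsilon\qquad\forall s\in(0,\delta),\ v\in B(u,\delta),\ y^*\in\partial f(x+sv).\tag{4.1}$$

Directional $\partial$-subconvexity implies this property, with any $a\in\partial f(x)$. By Lemma 3.1, condition (4.1) does not depend on $\partial$. **In Sections 4 and 5 we therefore work with $C:=\partial^\uparrow f$.**

Let $E(f)$ be the set of points of $\operatorname{dom}f$ at which $f$ is not strictly differentiable although it is semismooth, or directionally approximately starshaped, or weakly subconvex. Let $E_L(f)$ be the set of points of $E(f)$ near which $f$ is Lipschitzian, and let $E_\infty(f):=E(f)\setminus E_L(f)$.

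**Lemma 4.2.** *Let $x\in\operatorname{dom}f$ and $\varepsilon>0$. If* (2.2) *holds for all $y$ in an open set $D$, then*
$$\langle y^*,x-y\rangle\le f(x)-f(y)+\varepsilon\|x-y\|\qquad\forall y\in D,\ y^*\in C(y).$$

*Proof.* For $y'\in D\cap\operatorname{dom}f$ and $\tau\in(0,1)$, inequality (2.2) gives
$$\tau^{-1}\big(f(y'+\tau(x-y'))-f(y')\big)\le f(x)-f(y')+\varepsilon\|x-y'\|.$$
Letting $\tau\to0_+$, $y'\to y$ and $f(y')\to f(y)$, we obtain the required bound for $f^\uparrow(y,x-y)$. □

The next argument is modeled on the local boundedness of monotone operators ([15]).

**Proposition 4.3.** *For any Banach space $X$ and any $f\in\mathcal S(X)$, the set $E_\infty(f)$ is $\sigma$-porous. If $X=\mathbb R^n$, it is covered by the boundaries of countably many compact convex sets.*

*Proof.* For $x\in E(f)$ and $u\in S_X$, every sufficiently large integer $m$ satisfies
$$\langle y^*,x-y\rangle\le m\qquad\forall y\in D(x,u,1/m),\ y^*\in C(y).\tag{4.2}$$
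This follows from (2.1), from (4.1), or from Lemma 4.2 and lower semicontinuity, according to the property that holds at $x$.

Fix $u\in S_X$. For $m\ge2$, let $A_m$ be the set of $x\in E_\infty(f)$ at which (4.2) holds for both $u$ and $-u$. These sets cover $E_\infty(f)$. Suppose that $A_m$ is not porous, and put $\delta:=1/m$. Then there are $x\in A_m$ and $\rho\in(0,\delta)$ such that $d_{A_m}<\delta\rho/4$ on $B(x,2\rho)$.

Let $y\in B(x,\rho/2)$, $y^*\in C(y)$ and $\|h\|\le\delta/2$. The two points $y+\rho(\pm u+h)$ lie in $B(x,2\rho)$. Hence there are $k_\pm$ with $\|k_\pm\|<\delta/4$ and
$$x_\pm:=y+\rho(\pm u+h+k_\pm)\in A_m.$$
Since $y\in D(x_\pm,\mp u,\delta)$, we have $\rho\langle y^*,\pm u+h+k_\pm\rangle\le m$. Adding these two inequalities gives
$$\rho\big(\langle y^*,h\rangle-\delta\|y^*\|/4\big)\le m.$$
Taking the supremum over $h$, we get $\|y^*\|\le4m/(\delta\rho)$. Thus $C$ is bounded near $x$, so $f$ is Lipschitzian near $x$. This contradicts $x\in E_\infty(f)$.

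Now let $X=\mathbb R^n$. By compactness of the sphere, for each $x\in E_\infty(f)$ there is $m$ such that the inequality in (4.2) holds for all $y\in B(x,2/m)$. Split $E_\infty(f)$ into countably many sets $A$, each with a common $m$ and with diameter less than $1/m$. Let $K:=\overline{\operatorname{co}}\,A$ and $x\in A$. For $y\in B(x,1/m)$ and $y^*\in C(y)$, we have $\langle y^*,z-y\rangle\le m$ for all $z\in A$, hence for all $z\in K$. If $x$ were interior to $K$, this would bound $C$ near $x$. Therefore $A$ lies in the boundary of $K$. □

We turn to $E_L(f)$. A point $x$ of this set is *of the first type* if $f$ is weakly subconvex at $x$, and we then fix a functional $a(x)$ as in (4.1). Otherwise it is *of the second type*. By Theorem 3.3, $f$ is directionally approximately starshaped at every point of the second type. The decomposition in the next proof follows Zajíček's method for monotone operators ([17]).

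**Proposition 4.4.** *If $X$ is separable and $f\in\mathcal S(X)$, then $E_L(f)$ is sparse.*

*Proof.* For $x\in E_L(f)$, the set $C(x)$ is not a singleton. Choose $u$ in a fixed countable dense subset of $S_X$ and a rational $\varepsilon>0$ such that
$$\beta(x)-\alpha(x)>7\varepsilon,\quad\text{where }\alpha(x):=\min\langle C(x),u\rangle,\ \ \beta(x):=\max\langle C(x),u\rangle.$$
Choose an integer $L$ with $C(x)\subset LB_{X^*}$. Then choose a rational $\delta$ with $L\delta\le\varepsilon$ such that (4.1) or (2.2), according to the type of $x$, holds for both directions $\pm u$.

Split $E_L(f)$ into countably many sets $A$ on which the type and $u,\varepsilon,L,\delta$ are constant. By splitting further, we may assume that $\operatorname{diam}A<\delta$ and that $\alpha$ has oscillation at most $\varepsilon$ on $A$. For the first type we require the same of $\langle a(\cdot),u\rangle$.

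Suppose that $x$ and $y=x+sv$ belong to $A$, with $s\in(0,\delta)$ and $v\in B(u,\delta)$. Then $x\in D(y,-u,\delta)$. Take $x^*\in C(x)$ and $y^*\in C(y)$ with $\langle x^*,u\rangle=\beta(x)$ and $\langle y^*,u\rangle=\alpha(y)$. For the first type, (4.1) at $x$ and at $y$ gives
$$\langle x^*-y^*,v\rangle\le\langle a(y)-a(x),u\rangle+2\varepsilon\le3\varepsilon.$$
For the second type, Lemma 4.2 at $x$ and at $y$ gives $\langle x^*-y^*,v\rangle\le2\varepsilon\|v\|\le4\varepsilon$. In both cases $\beta(x)-\alpha(y)\le4\varepsilon+2L\delta\le6\varepsilon$. Hence $\beta(x)-\alpha(x)\le7\varepsilon$, a contradiction.

Thus $A\cap D(x,u,\delta)=\varnothing$ for all $x\in A$. Take $\ell\in X^*$ with $\|\ell\|=\ell(u)=1$. If $x,y\in A$ and $y-x=su+h$ with $s>0$ and $h\in\ker\ell$, then $s<\delta$, and therefore $\|h\|\ge\delta s$. So $A$ is the graph of a $\delta^{-1}$-Lipschitzian function on a subset of $\ker\ell$. Such a function has a Lipschitzian extension to $\ker\ell$. □

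## 5 Exceptional Sets in Finite Dimensions

In $\mathbb R^n$ the exceptional set has more structure. As is usual for singular sets ([5, 18]), we classify points by the dimension of $C(x)$. The normal field is obtained by projecting a fixed vector onto the subspace parallel to $C(x)$.

**Proposition 5.1.** *For every $f\in\mathcal S(\mathbb R^n)$, one has $E(f)\in\mathcal N$.*

*Proof.* It suffices to prove that $E_L(f)\in\mathcal N$ for every $f$. Indeed, if $K$ is compact and convex, then $d_K$ is convex and Lipschitzian, and its subdifferential at a boundary point of $K$ contains both $0$ and a unit vector. So the boundary of $K$ lies in $E_L(d_K)$, and Proposition 4.3 takes care of $E_\infty(f)$.

*Step 1: decomposition.* For $x\in E_L(f)$, let $V(x)$ be the span of $C(x)-C(x)$. Let $k(x)\ge1$ be its dimension and $P_x$ the orthogonal projector onto it.

For the first type, $a(x)$ is already defined. Let $x$ be of the second type, let $z\in\mathbb R^n$ and put $q(s):=(f(x+sz)-f(x))/s$. For each $\varepsilon>0$, (2.2) gives $q(s')\le q(s)+\varepsilon\|z\|$ whenever $0<s'<s$ and $s$ is small. Hence the bounded function $q$ has a limit $p_x(z)$ at $0_+$. As $f$ is Lipschitzian near $x$, the function $p_x$ is Lipschitzian and positively homogeneous, and
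$$p_x(z)=\lim_{(s,z')\to(0_+,z)}s^{-1}(f(x+sz')-f(x)).$$
By Rademacher's theorem, $p_x$ is differentiable at some point $h_x$. We set $a(x):=\nabla p_x(h_x)$.

For either type, $P_x$ is injective on $C(x)$. So we can choose $c(x)$ in the relative interior of $C(x)$ with $P_x(c(x)-a(x))\ne0$. Take a rational $\eta>0$ such that
$$c(x)+3\eta\,(V(x)\cap B_{\mathbb R^n})\subset C(x),\qquad\|P_x(c(x)-a(x))\|\ge3\eta.\tag{5.1}$$
For the second type, take also a rational $\delta>0$ such that (2.2) holds with $\varepsilon=\eta$ for all $y\in B(x,\delta)$.

Split $E_L(f)$ into countably many nonempty sets $A$ on which the type and $k,\eta,\delta$ are constant, and such that $a(A)$ and $c(A)$ have diameter at most $\eta$. Fix one such $A$ and a point $\bar x\in A$, and put $w:=c(\bar x)-a(\bar x)$. By (5.1), $\|P_xw\|\ge\eta$ on $A$. We shall show that
$$\nu(x):=-P_xw/\|P_xw\|$$
is a continuous normal for $A$.

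*Step 2: continuity.* Let $x\in A$, let $x_j\to x$ in $A\setminus\{x\}$, and put $s_j:=\|x_j-x\|$. Every such sequence has a subsequence along which
$$(x_j-x)/s_j\to d,\qquad c(x_j)\to c',\qquad P_{x_j}\to P',$$
where $P'$ is an orthogonal projector of rank $k$. By (5.1) and the closedness of the graph of $C$, we have $c'+3\eta P'(B_{\mathbb R^n})\subset C(x)$. So the range of $P'$ is contained in $V(x)$. The dimensions agree, hence $P'=P_x$. This proves that $x\mapsto P_x$, and therefore $\nu$, is continuous on $A$.

*Step 3: normality.* Keep this subsequence and put $e:=P_xd$. We must show that $\langle w,e\rangle\ge0$, and we may assume $e\ne0$. By (5.1),
$$\xi_j:=c(x_j)-3\eta P_{x_j}e/\|e\|\in C(x_j),\qquad\xi_j\to\xi:=c'-3\eta e/\|e\|\in C(x).$$
It is enough to prove
$$\langle\xi-a(x),e\rangle\ge-\eta\|e\|.\tag{5.2}$$
Indeed, (5.2) gives $\langle c'-a(x),e\rangle\ge2\eta\|e\|$, while $\|w-(c'-a(x))\|\le2\eta$.

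Suppose that $A$ is of the first type. For a unit vector $u$, choose elements of $C(x+u/i)$ for large integers $i$, and let $\zeta\in C(x)$ be one of their cluster points. By (4.1), $\langle\zeta,u\rangle\ge\langle a(x),u\rangle$. Since $u$ is arbitrary, $a(x)\in C(x)$, so that $\xi-a(x)\in V(x)$. Using (4.1) in the direction $d$, we get
$$\langle\xi-a(x),e\rangle=\langle\xi-a(x),d\rangle\ge0.$$

Suppose that $A$ is of the second type, and write $p:=p_x$, $h:=h_x$, $b:=d-e$. As $b\perp V(x)$, we have $f^\uparrow(x,\pm b)=\pm\langle\xi,b\rangle$. Since $p(z\pm b)-p(z)\le f^\uparrow(x,\pm b)$ for all $z$, it follows that
$$p(z+b)=p(z)+\langle\xi,b\rangle\qquad\forall z\in\mathbb R^n.\tag{5.3}$$
Lemma 4.2 at $x$, with arbitrarily small $\varepsilon$, gives $\langle\xi,d\rangle\ge p(d)$. By (5.3), this means
$$\langle\xi,e\rangle\ge p(e).\tag{5.4}$$

Next fix $z\in\mathbb R^n$ and $t\in(0,1)$. For large $j$, the point $y:=x+s_j(b+z)$ lies in $B(x_j,\delta)$. Apply (2.2) at the base point $x_j$ to this $y$, with $\varepsilon=\eta$. Subtract $f(x)$, divide by $s_j$, pass to the limit and use (5.3). The result is
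$$p((1-t)e+tz)\le(1-t)p(e)+tp(z)+\eta t(1-t)\|z-e\|.$$
Take $z=\theta h$ with $\theta>0$, and put $\tau:=(1-t)/(t\theta)$. By homogeneity,
$$\tau^{-1}\big(p(h+\tau e)-p(h)\big)\le p(e)+\eta\|\theta h-e\|.$$
Letting $t\to1$ and then $\theta\to0$, we obtain $\langle a(x),e\rangle\le p(e)+\eta\|e\|$. Together with (5.4), this proves (5.2). □

The next construction shows that $\mathcal N$ cannot be reduced, even for differentiable functions.

**Proposition 5.2.** *Every member of $\mathcal N$ is a countable union of sets $A$ with the following property. There is a $2$-Lipschitzian, everywhere differentiable function $f:\mathbb R^n\to\mathbb R$, vanishing on $\operatorname{cl}A$ and of class $C^\infty$ outside it, which is approximately starshaped and directionally $\partial^!$-subconvex at every point of $A$, but semismooth at no point of $A$.*

*Proof.* Consider a set with a continuous normal $\nu$, and put $\mu:=-\nu$. For each of its points $x$ there is an integer $m$ such that $\langle\mu(x),z-x\rangle\ge-\|z-x\|/8$ for all its points $z\in B(x,1/m)$. We can therefore split it into countably many nonempty bounded sets $A$ satisfying
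$$\langle\mu(x),z-x\rangle\ge-\tfrac18\|z-x\|,\qquad\|\mu(z)-\mu(x)\|\le\tfrac14\qquad\forall x,z\in A.\tag{5.5}$$
Fix such a set. From (5.5) and the continuity of $\mu$, we have, for $x,z\in A$,
$$\langle\mu(z),z-x\rangle\ge-\tfrac38\|z-x\|,\qquad\langle\mu(z),z-x\rangle\ge-o(\|z-x\|)\ \text{ as }z\to x.\tag{5.6}$$

For $j\ge1$, let $\rho_j:=8^{-j}$. Let $Z_j$ be a maximal subset of $A$ whose points are at mutual distance at least $\rho_j$; this set is finite. For $z\in Z_j$, let $B_{j,z}$ be the closed ball with center $y_{j,z}:=z+\rho_j\mu(z)$ and radius $\rho_j/4$. For $y\in B_{j,z}$ and $x\in A$, we have
$$\langle\mu(z),y-x\rangle\ge\tfrac34\rho_j+\langle\mu(z),z-x\rangle.\tag{5.7}$$
Hence $\|y-x\|\ge\frac34\rho_j-\frac38(\|y-x\|+\frac54\rho_j)$, that is, $\|y-x\|\ge\frac9{44}\rho_j$. It follows that
$$\tfrac15\rho_j\le d_A(y)\le\tfrac54\rho_j,\qquad\|z-x\|\le8\|y-x\|.\tag{5.8}$$
By (5.8), balls with different indices $j$ are disjoint, and the family of balls is locally finite outside $\operatorname{cl}A$. Distinct balls with the same $j$ are also disjoint, since their centers are at distance at least $3\rho_j/4$.

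Choose a $C^\infty$ function $\chi_{j,z}:\mathbb R^n\to[0,1]$, supported in $B_{j,z}$ and equal to $1$ at $y_{j,z}$. For $\kappa>0$, put
$$f_{j,z}(y):=\chi_{j,z}(y)\,\kappa\arctan\big(\kappa^{-1}\langle\mu(z),y-y_{j,z}\rangle\big).$$
If $\kappa=\kappa_{j,z}$ is small enough, then for all $y$
$$|f_{j,z}(y)|\le\rho_j/j,\qquad\nabla f_{j,z}(y)\in[0,1]\mu(z)+j^{-1}B_{\mathbb R^n},\qquad\nabla f_{j,z}(y_{j,z})=\mu(z).\tag{5.9}$$

Let $f:=\sum_{j,z}f_{j,z}$. The supports are disjoint, so every finite partial sum is $2$-Lipschitzian, and so is $f$. The function $f$ vanishes on $\operatorname{cl}A$ and is smooth outside it. On $B_{j,z}$ we have $|f|\le5d_A/j$, and $j\to\infty$ as points of these balls approach $\operatorname{cl}A$. Thus $f$ is differentiable, with zero gradient, at each point of $\operatorname{cl}A$. In particular, $\partial^!f=\{\nabla f\}$ everywhere.

Let $x\in A$ and $\varepsilon>0$. Outside the balls, $f$ and $\nabla f$ vanish. So (5.6)–(5.9) give, for all $y$ near $x$,
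$$|f(y)|\le\varepsilon\|y-x\|,\qquad\langle\nabla f(y),y-x\rangle\ge-\varepsilon\|y-x\|.$$
The second inequality is $\partial^!$-subconvexity at $x$. For a unit vector $v$, put $\varphi_v(s):=f(x+sv)$. The two inequalities give
$$\varphi_v(ts)\le\varepsilon ts,\qquad\varphi_v(s)-\varphi_v(ts)\ge-\varepsilon(1-t)s$$
for $t\in(0,1)$ and small $s$, uniformly in $v$. By (3.2) with $\lambda=0$, inequality (2.2) holds near $x$ with $2\varepsilon$ in place of $\varepsilon$.

Finally, by maximality there are $z_j\in Z_j$ with $\|z_j-x\|<\rho_j$. The points $y_j:=y_{j,z_j}$ satisfy $0<\|y_j-x\|\le2\rho_j$ and
$$\langle\nabla f(y_j),y_j-x\rangle=\rho_j+\langle\mu(z_j),z_j-x\rangle\ge\tfrac58\rho_j\ge\tfrac5{16}\|y_j-x\|.$$
Let $u$ be a cluster point of $(y_j-x)/\|y_j-x\|$. If $f$ were semismooth at $x$, the number $\lambda$ associated with $u$ in (2.1) would be at least $5/16$. By Theorem 3.3 it would also equal $\langle\nabla f(x),u\rangle=0$, which is impossible. □

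## 6 Relationships between Semismoothness and Approximate Starshapedness

We can now prove the main result. Assertions (a)–(e) below correspond to those of [12, Thm 6.8]. Recall that subconvexity includes nonemptiness of the subdifferential at the point.

**Theorem 6.1.** *Let $X$ be a separable Banach space, let $\partial$ be admissible and let $f\in\mathcal S(X)$. At every $x\in\operatorname{dom}f\setminus E(f)$, the following assertions are equivalent:*

(a) *$f$ is $\partial$-semismooth at $x$;*

(b) *$f$ is directionally approximately starshaped at $x$;*

(c) *$f$ is directionally $\partial^!$-subconvex at $x$;*

(d) *$f$ is finite and continuous near $x$, and both $f$ and $-f$ are directionally $\partial^!$-subconvex at $x$;*

(e) *$f$ is directionally approximately straight at $x$;*

(f) *$f$ is Lipschitzian near $x$ and strictly differentiable at $x$.*

*The exceptional set has the following properties.*

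(i) *$E(f)$ is $\sigma$-porous. The set of its points near which $f$ is Lipschitzian is sparse.*

(ii) *If $X=\mathbb R^n$, then $E(f)\in\mathcal N$. In particular, $E(f)$ is sparse and has $\sigma$-finite $(n-1)$-dimensional Hausdorff measure.*

(iii) *$\mathcal N$ is the smallest $\sigma$-ideal of subsets of $\mathbb R^n$ which contains, for every $f\in\mathcal S(\mathbb R^n)$, the set of points where* (b) *holds and* (a) *fails. This remains true if only differentiable Lipschitzian functions are considered, and also if* (b) *is replaced by* (c).

*Proof.* We have (e)⇒(b) and (d)⇒(c). Since $\partial^!$ is admissible on $X$, (c) implies weak subconvexity. By the definition of $E(f)$, each of (a)–(e) therefore implies (f) outside $E(f)$.

Suppose that (f) holds, with derivative $x^*$. Upper semicontinuity of $f^\uparrow$ at $(x,\pm u)$ shows that $\langle y^*,v\rangle\to\langle x^*,u\rangle$ as $y\to x$ and $v\to u$, with $y^*\in\partial^\uparrow f(y)$. This gives (a). It also gives (c), because $\partial^!f(x)=\{x^*\}$. The same argument applies locally to $-f$, so (d) holds. Theorem 3.3 yields (e) and (b).

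Assertion (i) follows from Propositions 4.3 and 4.4. The inclusion $E(f)\in\mathcal N$ is Proposition 5.1, and members of $\mathcal N$ are sparse by Propositions 5.2 and 4.4. This proves (ii).

By (ii), $\mathcal N$ contains all the sets mentioned in (iii). By Proposition 5.2, each member of $\mathcal N$ is covered by countably many of them, arising from differentiable Lipschitzian functions. This proves (iii). □

**Remark 6.2.** For $n=1$, $\mathcal N$ is the family of countable sets. In general it contains all $C^1$ hypersurfaces and all boundaries of compact convex sets. Already in the plane, it lies strictly between the $\sigma$-ideals generated by embedded $C^1$ curves and by Lipschitz hypersurfaces.

Indeed, by Baire's theorem, a convex curve with a dense set of corners cannot be covered by countably many embedded $C^1$ curves. Next, let $g:\mathbb R\to\mathbb R$ be a Lipschitzian function whose derivative takes both values $\pm1$ in every interval. If its graph belonged to $\mathcal N$, Baire's theorem would give a set $A$ satisfying (5.5) which is dense in a subarc. For a fixed $\mu_0\in\mu(A)$, all unit tangent vectors $\tau$ to the open subarc would satisfy $|\langle\mu_0,\tau\rangle|\le3/8$. This is impossible, since two of them are orthogonal.

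The last two examples concern the assumptions in infinite dimensions.

**Example 6.3.** *On every infinite dimensional separable Banach space there is a continuous function for which the set of points where* (b) *holds and* (a) *fails is not sparse.*

Let $(e_i)$ be dense in $S_X$. Let $K$ be the image of $Q:=[-1,1]^{\mathbb N}$ under the map $T(t):=\sum_i2^{-i}t_ie_i$. This set is compact and convex. If $\Gamma$ is a Lipschitz hypersurface, there is $i$ such that every line parallel to $e_i$ meets $\Gamma$ at most once. By Fubini's theorem, the closed set $T^{-1}(\Gamma)$ is null for the product of the uniform probability measures on $Q$. Hence $K$ is not sparse.

Let $\omega$ be the Cantor function, extended by $1$ on $[1,\infty)$, and put $f(y):=d_K(y)\,\omega(d_K(y))$. For $x\in K$, convexity gives $d_K((1-t)x+ty)\le t\,d_K(y)$. As $\omega$ is nondecreasing, (2.2) holds at $x$ for all $y$, with $\varepsilon=0$.

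The cone $\mathbb R_+(K-x)$ is $\sigma$-compact, so some $u\in S_X$ lies outside it. The function $\psi(s):=d_K(x+su)$ is convex, vanishes at $0$ and is positive for $s>0$. It therefore has a locally Lipschitzian inverse on $(0,\infty)$. If $f$ were semismooth at $x$, Theorem 3.3 would make $s\mapsto\psi(s)\,\omega(\psi(s))$ Lipschitzian on some interval $[0,\delta)$. Then $\omega$ would be locally Lipschitzian on $(0,\psi(\delta))$, which is false.

**Example 6.4.** *For an uncountable set $I$, there is a Lipschitzian function on $\ell_1(I)$ which satisfies* (b) *everywhere and* (a) *nowhere.*

Let $g:\mathbb R\to\mathbb R$ be given by Proposition 5.2 for $A=\{0\}$. It is $2$-Lipschitzian and approximately starshaped everywhere, and $g(0)=0$. By Theorem 3.3, it is not approximately straight at $0$. Put $f(x):=\sum_ig(x_i)$.

Every $x\in\ell_1(I)$ has a zero coordinate, and straightness of $f$ at $x$ fails along the corresponding axis. So $f$ is nowhere semismooth.

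Given $x$, $u\in S_X$ and $\varepsilon>0$, choose a finite set $J\subset I$ with $\sum_{i\notin J}|u_i|<\varepsilon$. Then choose $\delta<\min(\varepsilon,1/2)$ such that, for each $i\in J$, the function $g$ satisfies (2.2) at $x_i$ on $B(x_i,2\delta)$. In the other coordinates, (2.2) holds for $g$ with the constant $4$, because $g$ is $2$-Lipschitzian. For $y=x+sv\in D(x,u,\delta)$ we have $\sum_{i\notin J}|v_i|<2\varepsilon$. Summing over the coordinates gives
$$f((1-t)x+ty)-(1-t)f(x)-tf(y)\le t(1-t)s\,(\varepsilon\|v\|+8\varepsilon)\le17\varepsilon\,t(1-t)\|y-x\|.$$
Thus (b) holds at $x$.
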